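# JADE: Junction-Aware Discovery of Extended Primitives, with Optimal Guarantees on Diverse Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally extended primitives are usually extracted from data that mixes many behaviors. However, the suboptimality bound for OPAL (Ajay et al., 2021) is small only when nearly all of the data resembles the optimal policy. We give guarantees when only a fraction $\alpha$ of the data is $\zeta$-close to a deterministic target, under arbitrary stochastic dynamics. Our main idea is to let a primitive return control at a few *junctions*, whose number does not depend on the segment length. With a well-specified auto-encoder, fewer than $2/\alpha$ junctions per segment give error $\zeta+O(1/(\alpha N))$ from $N$ unlabeled segments. We also find the exact worst-case error with $K$ decisions per segment: for integer $1/\alpha$ it is $1-(1-\zeta)\min\{1,K\alpha\}$, so junctions are necessary. We then remove all modelling assumptions on the remaining behaviors. If only the target lies in a known class, error $O(\zeta)+\varepsilon$ is attainable at the same statistical rate, and $\Theta(\alpha^{-1}\log(1/\varepsilon))$ junctions are necessary and sufficient.

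## 1 Introduction

Offline datasets for reinforcement learning (RL) often record many agents pursuing many goals. One way to use them is to distill reward-free primitives, and later to train a task policy that directs those primitives. This shortens the task policy's horizon. It is safe only if the primitives can still express a good policy.

The main theorem of Ajay et al. (2021, Theorem 4.1 and Corollary 4.1.1) addresses this question for their method OPAL. It bounds the error in reproducing a policy by $\zeta$ plus the square root of an excess auto-encoding loss, where $\zeta$ is the *average* distance from that policy to the behaviors in the data. For example, suppose four equally frequent agents follow different routes through a maze, and one of them is optimal. Then $\zeta=3/4$, and the bound stays at least $3/4$ however much data is collected.

In this paper, we show that this floor is unavoidable for fixed-length primitives of bounded capacity, and we determine the least change that removes it. In a stochastic environment, unlabeled data does not reveal which responses to different random events belong to the same agent. The task policy must therefore make some choices after those events occur. It turns out that few such choices are needed: three per segment in the example, however long the segment is.

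We call the resulting approach *Junction-Aware Discovery of Extended primitives* (JADE). It comes in two versions.

- The first reuses OPAL's decoder and prior. Its error floor depends only on the best $\alpha$-fraction of the data, and its error is linear in the excess loss (Theorem 4.1). Its trade-off between error and number of decisions is exactly optimal (Theorem 5.1).
- The second assumes only that the target lies in a finite class, while the other behaviors are arbitrary (Theorem 4.2). It uses a logarithmic factor more junctions, and this factor is necessary (Theorem 5.2).

Both statistical rates are independent of the segment length and optimal up to a logarithm of the number of junctions (Theorem 5.3).

## 2 Related Work

**Offline primitive discovery.** The closest work is that of Ajay et al. (2021), whose data model and performance measure we keep. Their hypothesis corresponds to $\alpha=1$. Y. Yang et al. (2023) analyze offline hierarchical RL in linear MDPs. They take the representation error as an assumption, and their estimation term for primitives of length $c$ has order $c^2/\sqrt N$. We derive the representation error from the data, and our estimation term has order $1/(\alpha N)$. M. Yang et al. (2021) study single-step latent actions. Li et al. (2025) give tight bounds for action chunks under open-loop consistency, which we do not require.

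**Imitation and coverage.** Foster et al. (2024) prove horizon-free bounds for cloning the data policy. Chen et al. (2025) show that maximum likelihood preserves coverage, so that Best-of-$N$ sampling recovers rare good responses. The statistical step of Theorem 4.1 is of this kind and uses a standard likelihood argument (Zhang, 2006). Under deterministic dynamics that theorem is close to a Best-of-$N$ guarantee. Under stochastic dynamics, the right sample cannot be selected in advance, and this is the difficulty we address.

**Returning control at decision points.** Restricting decisions to bottleneck or well-visited states is an established idea (Salter et al., 2022; Sharma et al., 2024). Asking for help when candidates disagree comes from KWIK learning (Li et al., 2008; Sayedi et al., 2010), and Goel et al. (2026) use disagreement to stop an imitator under dynamics shift. To our knowledge, these works do not determine how many decisions are needed to recover a minority policy from unlabeled data.

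**Tools.** Our first construction combines the KWIK enumeration rule with arithmetic sampling (Vilnis et al., 2023). The second uses weight-conserving updates in the spirit of specialists (Freund et al., 1997) and defensive forecasting (Vovk et al., 2005), followed by online-to-batch conversion (Littlestone, 1989). Related one-step problems are list classification (Moran et al., 2023) and robust learning with randomized hypotheses (Blanc, 2026). Our lower bounds use an information-averaging argument familiar from random access codes (Nayak, 1999).

## 3 Preliminaries

We consider an MDP with countable states, finite actions, dynamics $\mathcal P$, discount $\gamma$, and rewards bounded in absolute value by $R_{\max}$. We write $J_{\mathrm{RL}}(\pi)$ for the expected discounted return, and $d^\pi_c(s)=(1-\gamma^c)\sum_{k\ge0}\gamma^{kc}\Pr_\pi(s_{kc}=s)$.

A *segment* is $\tau=(s_0,a_0,\dots,s_{c-1},a_{c-1})$. Let $P_\pi$ be its law under a policy $\pi$ when $s_0\sim\kappa$. The dataset consists of $N$ independent segments. Each is produced by drawing a behavior $\pi$ from an unknown distribution $\Pi$, and then drawing $\tau\sim P_\pi$. Neither rewards nor behavior identities are recorded. The data law is $P(\tau)=D(\tau)w(\tau)$, where

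$$D(\tau)=\kappa(s_0)\prod_{t=1}^{c-1}\mathcal P(s_t|s_{t-1},a_{t-1}),\qquad w(\tau)=\mathbb E_{\pi\sim\Pi}\prod_{t=0}^{c-1}\pi(a_t|s_t)\le1 .$$

The letter $f$ denotes a deterministic policy, and $\mathbb E_f$ is expectation under $P_f$. For any nonnegative $\varphi$,

$$\mathbb E_P\big[\mathbf 1\{\tau\text{ follows }f\}\,\varphi(\tau)\big]=\mathbb E_f[w(\tau)\varphi(\tau)].\tag{1}$$

The same identity holds for prefixes of $\tau$, with the product in $w$ truncated.

A *primitive system of width $K$* draws a fresh random seed at the start of each segment. At step $t$, it computes a nonempty menu of actions $L_t$ from the seed and the segment so far. Every run must satisfy

$$\sum_{t=0}^{c-1}(|L_t|-1)\le K-1 .$$

A menu with one action is executed automatically. Any other step is a *junction*, where a task policy $\psi$ chooses from the menu. The task policy may use the seed and the segment so far. Thus there are at most $K-1$ junctions per segment, and the primitives are the closed-loop stretches between them.

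With $P_\psi$ the resulting segment law and $\pi^*$ an optimal policy, define

$$\mathrm{err}(\bar\pi)=\inf_\psi \mathrm D_{\mathrm{TV}}(P_{\bar\pi},P_\psi),\qquad \mathrm{SubOpt}=J_{\mathrm{RL}}(\pi^*)-\sup_\psi J_{\mathrm{RL}}(\psi).$$

These are the two quantities that Ajay et al. bound for fixed-length primitives.

## 4 Offline RL with JADE

We first describe two ways to build a primitive system from unlabeled data. We then bound their suboptimality.

### 4.1 Extracting primitives from an auto-encoder

OPAL trains an encoder $q_\phi(z|\tau)$, a decoder $\pi_\theta(a|s,z)$ and a prior $\rho_\omega(z|s_0)$. Its empirical losses are

$$\epsilon_c=\hat{\mathbb E}_{\tau}\,\mathbb E_{z\sim q_\phi}\Big[-\sum_t\log\pi_\theta(a_t|s_t,z)\Big],\qquad \epsilon_{\mathrm{KL}}=\hat{\mathbb E}_\tau\,\mathrm D_{\mathrm{KL}}\big(q_\phi(\cdot|\tau)\,\|\,\rho_\omega(\cdot|s_0)\big).$$

The decoder and prior give each prefix the weight

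$$\hat w(s_0,a_0,\dots,s_t,a_t)=\mathbb E_{z\sim\rho_\omega(\cdot|s_0)}\prod_{i\le t}\pi_\theta(a_i|s_i,z).$$

Let $\hat P=D\hat w$ and $\Delta=\sum_\tau\big(\sqrt{P(\tau)}-\sqrt{\hat P(\tau)}\big)^2$.

**Seed:** Draw $y$ uniformly from $[0,1)$ and mark the $K$ points $(y+j)/K$, $0\le j<K$. The current interval is initially $[0,1)$.

**Menu:** At each step, split the current interval into half-open subintervals, one per action, whose lengths are the weights $\hat w$ of the extended prefixes. These weights sum to the length of the interval. The menu lists the actions whose subintervals contain a marked point. The subinterval of the chosen action becomes the current interval.

Each step discards at least $|L_t|-1$ points and keeps at least one, so the system has width $K$.

### 4.2 Extracting primitives without modelling the data

Diverse data may be too complex to model. Our second procedure uses only a finite class $\mathcal F$ of deterministic candidate targets. Its parameters are a power of two $m\ge4$ and an integer $h\ge1$. Put $J=h+\log_2m$ and $K_0=0$, and for $1\le j\le J$ put

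$$m_j=\min\{m,2^{J-j}\},\qquad\lambda_j=\frac1{m_j+1},\qquad K_j=32(m_1+\dots+m_j).$$

A counter value $n$ lies in *block* $j$ if $K_{j-1}\le n<K_j$. Values $n\ge K_J$ also lie in block $J$. The width will be $K=K_J\le32m(h+1)$.

Each $f\in\mathcal F$ has weights $u_f$ and $v_{f,1},\dots,v_{f,J}$, initially $u_f=1$ and $v_{f,j}=2^{j-J-1}$. Informally, $u_f$ grows when menus wrongly omit the action of $f$, and $v_{f,j}$ grows when they interrupt $f$ needlessly.

**Menu:** Begin a segment with $n=0$ and every $f$ *live*. At step $t$, go through the actions $a\in\{f(s_t):f\text{ live}\}$ in a fixed order. With $j$ the block of the current $n$, set

$$U=\sum_{f\text{ live},\ f(s_t)=a}u_f,\qquad V=\sum_{f\text{ live},\ f(s_t)\ne a}v_{f,j}.$$

Toss a coin. With probability $U/(U+V)$, *offer* $a$: add it to $L_t$ and increase $n$ by one. Otherwise *withhold* it. Then observe the action $a_t$. If $a_t\notin L_t$, stop. Otherwise decrease $n$ by one and keep live only those $f$ with $f(s_t)=a_t$.

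**Training:** Run this rule along each logged segment in turn, using the logged actions. The coin for action $a$ in block $j$ has score $x=1$ if $a=a_t$, and $x=-\lambda_j$ otherwise.

- If $a$ was withheld, add $xu_f$ to every $u_f$ counted in its $U$.
- If $a$ was offered, subtract $xv_{f,j}/2$ from every $v_{f,j}$ counted in its $V$.

All changes are computed from the weights at the start of the segment and applied at its end.

**Deployment:** For each segment, choose $i\in\{1,\dots,N\}$ uniformly and use the weights held before training segment $i$. If a menu is empty or would violate width $K$, play a fixed default action for the rest of the segment.

### 4.3 Suboptimality and performance bounds for JADE

We start with the reduction of Ajay et al. from returns to segment laws. All proofs are in Appendix A.

**Lemma 4.1.** *If $\|d_c^{\pi^*}/\kappa\|_\infty\le\xi$, then*

$$\mathrm{SubOpt}\le\frac{2\xi R_{\max}}{(1-\gamma^c)(1-\gamma)}\,\mathrm{err}(\pi^*).$$

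Ajay et al. call $\bar\pi$ *$\zeta$-common* in $\Pi$ if $\mathbb E_{\pi\sim\Pi}\mathrm D_{\mathrm{TV}}(P_\pi,P_{\bar\pi})\le\zeta$. We weaken this condition.

**Definition 1.** For $\alpha\in(0,1]$, a policy $\bar\pi$ is **$(\alpha,\zeta)$-common** if $\sum_\tau\big(P_{\bar\pi}(\tau)-P(\tau)/\alpha\big)_+\le\zeta$. For deterministic $f$, this reads $\mathbb E_f(1-w/\alpha)_+\le\zeta$.

Suppose that $\Pi=\alpha\Pi'+(1-\alpha)\Pi''$ and that $\bar\pi$ is $\zeta$-common in $\Pi'$. Then $P/\alpha$ dominates the data law of $\Pi'$. By convexity of total variation, $\bar\pi$ is $(\alpha,\zeta)$-common, whatever $\Pi''$ is. In particular, $\zeta$-common implies $(1,\zeta)$-common.

**Theorem 4.1.** *For any decoder, prior and $K\ge1$, the system of Section 4.1 has the following properties.*

*(a) Every $(1,\zeta)$-common policy $\bar\pi$ has $\mathrm{err}(\bar\pi)\le\zeta+\mathrm D_{\mathrm{TV}}(P,\hat P)\le\zeta+\sqrt\Delta$.*

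*(b) Every deterministic $(\alpha,\zeta)$-common policy $f$ has*

$$\mathrm{err}(f)\le1-(1-\zeta)\min\{1,K\alpha\}+2\sqrt{K\Delta}.$$

*If $K\ge2/\alpha$, it also has*

$$\mathrm{err}(f)\le\zeta+\frac{2\Delta}{\alpha}.$$

*(c) If the dynamics are deterministic, the bounds in (b) are attained by choosing one of $K$ fixed-length primitives at $s_0$.*

The next lemma controls $\Delta$ by the training losses.

**Lemma 4.2.** *Let $\mathcal G$ be a finite class of decoder–prior pairs, and let $\hat H=-\hat{\mathbb E}_\tau\log w(\tau)$. With probability at least $1-\delta$, every pair in $\mathcal G$ and every encoder satisfy*

$$\Delta\le\epsilon_c+\epsilon_{\mathrm{KL}}-\hat H+\frac{2\log(|\mathcal G|/\delta)}N .$$

Call the auto-encoder *well specified* if some pair in $\mathcal G$ has $\hat w=w$ and its posterior over $z$ is an available encoder. The latent variable need not be identifiable.

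**Corollary 4.1.1.** *Minimize $\epsilon_c+\epsilon_{\mathrm{KL}}$ over a well-specified auto-encoder, and take $K=\lceil2/\alpha\rceil$. With probability at least $1-\delta$, the following holds simultaneously for all rewards that have a deterministic $(\alpha,\zeta)$-common optimal policy with $\|d_c^{\pi^*}/\kappa\|_\infty\le\xi$:*

$$\mathrm{SubOpt}\le\frac{2\xi R_{\max}}{(1-\gamma^c)(1-\gamma)}\left(\zeta+\frac{4\log(|\mathcal G|/\delta)}{\alpha N}\right).$$

In the bound of Ajay et al., the first term in parentheses can be as large as $1-\alpha(1-\zeta)$ on the same data. Their sampling term comes from Chebyshev's inequality under a square root, which gives order $N^{-1/4}$. Their statement also omits a necessary KL term. Appendix B gives a counterexample and derives the corrected statement from part (a).

We now drop the assumption that the data can be modelled.

**Theorem 4.2.** *Let $\Pi$ be arbitrary. The procedure of Section 4.2 outputs a system of width at most $32m(h+1)$. With probability at least $1-\delta$, for every $\alpha\in[4/m,1]$, every $\zeta$ and every $(\alpha,\zeta)$-common $f\in\mathcal F$,*

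$$\mathrm{err}(f)\le\Big(1+\frac4{m\alpha}\Big)\zeta+5\cdot4^{-h}+\frac{16\log_2(9|\mathcal F|/\delta)}{\alpha N}.$$

Hence error $2\zeta+\varepsilon$ is attained with

$$K=O\!\left(\frac{\log(1/\varepsilon)}{\alpha}\right),\qquad N=O\!\left(\frac{\log(|\mathcal F|/\delta)}{\alpha\varepsilon}\right).$$

Neither quantity depends on $c$, on the numbers of states and actions, or on the complexity of the other behaviors. Increasing $m$ brings the coefficient of $\zeta$ as close to one as desired. Lemma 4.1 converts the result into a suboptimality bound.

Finally, junctions preserve the two downstream benefits for which primitives are used: staying near the data and shortening the horizon.

**Proposition 4.3.** *(a) In the system of Section 4.1, every task policy satisfies $P_\psi\le K\hat P$ and is $(1/(2K),\,2K\Delta)$-common.*

*(b) In any system of width $K$, let $\psi$ be greedy for an estimate of the optimal task-level action values with uniform error $\eta$. Then its return is within $2\eta(K-1)/(1-\gamma^c)$ of that of the best task policy.*

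The corresponding bound for a flat policy is $2\eta/(1-\gamma)$ (Singh and Yee, 1994). For $\gamma$ near one, the gain is about $c/(K-1)$.

## 5 Evaluation

We evaluate the guarantees by comparing them with lower bounds. For the first two, we allow a much broader class of hierarchies.

In a *$K$-message hierarchy*, the low-level controller is any randomized, history-dependent rule. It receives a latent from a finite set $\mathcal Z$ at $s_0$. It may request up to $K-1$ more, each time after seeing the current state. The task policy that sends the latents may know the target and the environment. A system of width $K$ is an example with $|\mathcal Z|=K$. Fixed-length primitives are the case $K=1$.

### 5.1 Number of decisions when the data law is known

**Theorem 5.1.** *Let $1/\alpha$ be an integer and $c>1/\alpha$. Fix $\zeta\in[0,1]$, $K$, $\mathcal Z$ and $\eta>0$. There are a two-action environment and a data law such that every $K$-message hierarchy, even one built with knowledge of both, has*

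$$\mathrm{err}(f)\ge1-(1-\zeta)\min\{1,K\alpha\}-\frac{\zeta K}{c-1}-\eta$$

*for some deterministic $(\alpha,\zeta)$-common $f$.*

Letting $c\to\infty$ matches Theorem 4.1(b) at $\Delta=0$, including constants. At $K=1$, the theorem shows that no prescribed number of fixed-length primitives can lower the floor $1-\alpha(1-\zeta)$.

### 5.2 Number of decisions when the data cannot be modelled

**Theorem 5.2.** *Fix $\alpha\le1/4$, $K$ and $\mathcal Z$, and let $c=2K+1$. There is a finite class $\mathcal F$ with the following property. For every $N$ and every learner that outputs a $K$-message hierarchy, there are an environment, a behavior and an $(\alpha,0)$-common $f\in\mathcal F$ with*

$$\mathbb E\,\mathrm{err}(f)\ge\tfrac14(1-2\alpha)^{2K}.$$

Error $\varepsilon$ therefore requires $K\ge\log(1/(4\varepsilon))/(6\alpha)$ at every sample size. This matches Theorem 4.2 up to a constant, and separates its setting from that of Theorem 4.1.

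### 5.3 Number of samples

**Theorem 5.3.** *For all $\alpha\in(0,1]$ and integers $K,B,N\ge1$, there is a class $\mathcal F$ of size $(2K)^B$ such that every learner that outputs a system of width $K$ has*

$$\mathbb E\,\mathrm{err}(f)\ge\frac14\min\left\{1,\frac{\log|\mathcal F|}{2\alpha N\log(2K)}\right\}$$

*for some data law and some $(\alpha,0)$-common $f\in\mathcal F$. The data law belongs to a known class of size $|\mathcal F|$.*

Thus the rates for $\mathrm{err}$ in Corollary 4.1.1 and Theorem 4.2 are optimal up to a factor $O(\log(2K))$.

## 6 Discussion

We showed that primitives learned from unlabeled data can reproduce a deterministic policy that makes up only a fraction $\alpha$ of that data. The cost is about $1/\alpha$ decisions per segment if the data can be modelled, and about $\alpha^{-1}\log(1/\varepsilon)$ if it cannot.

The results have several limits. Actions are finite, and for $\alpha<1$ the target must be deterministic. The horizon is shortened only when $K$ is smaller than $c$. Like the theorem they improve, our bounds concern the best task policy over the primitives; we claim no new rate for learning that task policy. The procedure of Section 4.2 enumerates $\mathcal F$, and an oracle-efficient version is a natural next step.

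# Appendices

## A Proof of Theorems

### A.1 Bounding the suboptimality of auto-encoded primitives

**Proof of Lemma 4.1.** Fix $\psi$, and let $d(s)$ be the total variation distance between the segment laws of $\pi^*$ and $\psi$ started at $s$. While the two runs agree, couple each segment maximally and use the same transition into the next segment. The runs first differ in segment $k$ with probability at most $\mathbb E_{\pi^*}d(s_{kc})$. In that case their returns differ by at most $2R_{\max}\gamma^{kc}/(1-\gamma)$. Summing over $k$ gives

$$J_{\mathrm{RL}}(\pi^*)-J_{\mathrm{RL}}(\psi)\le\frac{2R_{\max}}{(1-\gamma^c)(1-\gamma)}\,\mathbb E_{s\sim d_c^{\pi^*}}d(s).$$

The last expectation is at most $\xi\,\mathbb E_{s\sim\kappa}d(s)=\xi\,\mathrm D_{\mathrm{TV}}(P_{\pi^*},P_\psi)$. ∎

**Proof of Theorem 4.1.** Each segment $\tau$ determines nested intervals, the last of which, $I(\tau)$, has length $\hat w(\tau)$.

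(a) Let $\psi$ pick a marked point uniformly, and always take the action whose subinterval contains it. This point is uniform on $[0,1)$, so $P_\psi=\hat P$. Being $(1,\zeta)$-common means $\mathrm D_{\mathrm{TV}}(P_{\bar\pi},P)\le\zeta$, so the first inequality is the triangle inequality. The second follows from Cauchy–Schwarz.

(b) All actions of $\tau$ are on their menus exactly when $I(\tau)$ contains a marked point. This has probability $\min\{1,K\hat w(\tau)\}$. Let $\psi$ play $f(s_t)$ whenever it is on the menu. Coupling this run with a run of $f$ gives

$$\mathrm{err}(f)\le\mathbb E_f(1-K\hat w)_+.\tag{2}$$

Since $P_f\le D$, we also have

$$\mathbb E_f\big(\sqrt w-\sqrt{\hat w}\big)^2\le\Delta.\tag{3}$$

Put $A=\min\{1,Kw\}$ and $\hat A=\min\{1,K\hat w\}$. Then

$$A-\hat A\le2\big|\sqrt A-\sqrt{\hat A}\big|\le2\sqrt K\,\big|\sqrt w-\sqrt{\hat w}\big|,\qquad A\ge\min\{1,K\alpha\}\min\{1,w/\alpha\}.$$

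Definition 1 gives $\mathbb E_f\min\{1,w/\alpha\}\ge1-\zeta$. With (3) and Cauchy–Schwarz, it follows that

$$\mathbb E_f\hat A\ge(1-\zeta)\min\{1,K\alpha\}-2\sqrt{K\Delta}.$$

By (2), this is the first bound.

For the second, use $w\le2\hat w+2(\sqrt w-\sqrt{\hat w})^2$. If $K\ge2/\alpha$, then

$$(1-K\hat w)_+\le(1-w/\alpha)_++\tfrac2\alpha\big(\sqrt w-\sqrt{\hat w}\big)^2.$$

Take expectations and apply (2) and (3).

(c) The segment $\tau$ of $f$ is now determined by $s_0$. The task policy selects a marked point in $I(\tau)$, if there is one, and the primitive follows that point for $c$ steps. Inequality (2) still holds. ∎

**Proof of Lemma 4.2.** For a fixed pair in $\mathcal G$,

$$\mathbb E_P\sqrt{\hat w/w}=\sum_\tau\sqrt{P\hat P}=1-\Delta/2\le e^{-\Delta/2}.$$

Apply Markov's inequality to the product of these ratios over the $N$ segments, and take a union bound over $\mathcal G$. With probability at least $1-\delta$, every pair satisfies

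$$\Delta\le\hat{\mathbb E}_\tau\log\frac{w}{\hat w}+\frac{2\log(|\mathcal G|/\delta)}N.$$

For every $\tau$ and every encoder, Jensen's inequality gives

$$-\log\hat w(\tau)\le\mathbb E_{z\sim q_\phi(\cdot|\tau)}\Big[-\sum_t\log\pi_\theta(a_t|s_t,z)\Big]+\mathrm D_{\mathrm{KL}}\big(q_\phi(\cdot|\tau)\|\rho_\omega(\cdot|s_0)\big).\tag{4}$$

Averaging (4) over the data completes the proof. ∎

**Proof of Corollary 4.1.1.** Equality holds in (4) when the encoder is the posterior. So the well-specified triple has $\epsilon_c+\epsilon_{\mathrm{KL}}=\hat H$, and the minimizer does at least as well. Lemma 4.2 gives $\Delta\le2\log(|\mathcal G|/\delta)/N$, on an event that does not involve the reward. Apply Theorem 4.1(b) and Lemma 4.1. ∎

### A.2 Bounding the suboptimality without a model of the data

**Proof of Theorem 4.2.** Put $\ell=\log_2(9|\mathcal F|/\delta)\ge3$.

*Step 1: how the weights change.* Fix $f$. Call an offer *adverse* if it is made while $f$ is live and its action differs from $f(s_t)$. Let $C_j$ be the event that a segment contains at least $K_j$ adverse offers. The event $C_0$ always holds.

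Consider a coin tossed while $f$ is live, after $k$ adverse offers. In each earlier step, the action of $f$ was offered and taken, with no net effect on the counter. Hence $n\in\{k,k+1\}$, and $n=k$ if this is the coin for the action of $f$.

In one segment, $v_{f,j}$ is multiplied by $1+\frac12(\lambda_jb-b')$, where $b$ and $b'$ count the adverse offers in block $j$ that are declined and taken. We note three facts.

- Taking an adverse offer removes $f$, so $b'\le1$ and the factor is at least $1/2$.
- An adverse offer in block $j$ has $k+1\ge K_{j-1}$, so the factor equals $1$ outside $C_{j-1}$.
- On $C_j$, the adverse offers with $K_{j-1}\le k\le K_j-2$ all lie in block $j$. Then $b\ge32m_j-2\ge15/\lambda_j$, and the factor is at least $8$.

The weight $u_f$ changes only if the action of $f$ is withheld while $f$ is live. This happens at most once per segment, because afterwards either the run stops or $f$ is removed. If the logged action is $f(s_t)$, the factor is $2$; call this a *promotion*. Otherwise the factor is $1-\lambda_j\ge e^{-1/m_j}$; call this a *demotion in block $j$*. A demotion in block $j$ implies $C_{j-1}$.

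In particular, all weights stay positive.

*Step 2: the total weight is a martingale.* Let $W=\sum_fu_f+2\sum_{f,j}v_{f,j}$, which is initially at most $3|\mathcal F|$. Condition on the logged segment and on all earlier randomness. The next coin contributes $xU$ to the change in $W$ with probability $V/(U+V)$, and $-xV$ with probability $U/(U+V)$. Its mean contribution is zero.

By Markov's inequality, the final total satisfies $W\le2^\ell$ with probability at least $1-\delta/3$. We work on this event.

*Step 3: many adverse offers are rare.* Let $N_j$ count the training segments in which $C_j$ holds, so $N_0=N$. By Step 1, the final weight satisfies

$$2^{j-J-1}\,8^{N_j}\,2^{-(N_{j-1}-N_j)}\le v_{f,j}\le2^{\ell-1}.$$

Thus $4N_j\le N_{j-1}+\ell+J-j$. By induction,

$$N_j\le4^{-j}N+\frac{\ell+J-j+1}{3}.\tag{5}$$

Call a demotion *late* if its block exceeds $h$, and *early* otherwise. The product of all late demotion factors is at least $e^{-\Lambda}$, where $\Lambda=\sum_{j>h}N_{j-1}/m_j$. For $j>h$ we have $1/m_j=2^{j-h}/m=2^{-(J-j)}$. So (5) gives

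$$\Lambda\le\frac{4^{1-h}N}{m}+\sum_{d\ge0}2^{-d}\,\frac{\ell+d+2}{3}=\frac{4^{1-h}N}m+\frac{2\ell}3+2\le\frac{4^{1-h}N}m+\frac{4\ell}3.\tag{6}$$

*Step 4: change of measure.* Condition on the past before training segment $i$. Run the menu rule, with the current weights, along a fresh $\tau\sim P_f$. Say that it *fails* if an action of $f$ is withheld or $C_J$ holds, and let $e_i$ be the probability of failure.

Without failure, $\sum_t(|L_t|-1)$ is the number of adverse offers, which is at most $K-1$. The deployed system then never uses its default action, and the task policy can follow $f$. Therefore

$$\mathrm{err}(f)\le\bar e:=\frac1N\sum_ie_i.$$

Let $p_i$, $d_i$ and $o_i$ be the conditional probabilities of a promotion, an early demotion and $C_J$ in training segment $i$. If the logged segment follows $f$, then failure implies a promotion or $C_J$. By (1), $\mathbb E_f[w\mathbf 1_{\mathrm{fail}}]\le p_i+o_i$. Since $\alpha\le w+\alpha(1-w/\alpha)_+$,

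$$\alpha e_i\le p_i+o_i+\alpha\zeta.\tag{7}$$

Next, consider the event that $f$ is live at step $t$ and its action is withheld. It depends only on the coins and the prefix ending at $s_t$, and it forces that prefix to follow $f$. By the prefix form of (1), it is no more likely under $P$ than under $P_f$. These events are disjoint over $t$. A demotion implies one of them, and each implies failure. Hence $d_i\le e_i$.

*Step 5: concentration.* Let $g_i$ be the factor applied to $u_f$ in segment $i$, with late demotions replaced by $1$. Then

$$\mathbb E[g_i^{-1}\mid\text{past}]=1-\frac{p_i}2+\frac{d_i}m\le\exp\Big(-\frac{p_i}2+\frac{e_i}m\Big).$$

So $\prod_ig_i^{-1}\exp(p_i/2-e_i/m)$ has mean at most one. Also $\prod_ig_i\le u_fe^{\Lambda}\le2^\ell e^\Lambda$, where $u_f$ is the final weight. By Markov's inequality, outside an event of probability $\delta/(3|\mathcal F|)$,

$$\sum_i\Big(\frac{p_i}2-\frac{e_i}m\Big)\le\ell\log2+\Lambda+\log\frac{3|\mathcal F|}\delta\le1.4\,\ell+\Lambda.$$

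With (6), this gives

$$\sum_ip_i\le\frac2m\sum_ie_i+\frac{8\cdot4^{-h}N}m+5.5\,\ell.\tag{8}$$

Similarly, $\mathbb E[2^{-\mathbf 1_{C_J}}\mid\text{past}]=1-o_i/2\le e^{-o_i/2}$, so $2^{-N_J}\exp(\sum_io_i/2)$ has mean at most one. Outside another event of probability $\delta/(3|\mathcal F|)$,

$$\sum_io_i\le1.4\,(N_J+\ell)\le\frac{4^{-h}N}m+2.1\,\ell.\tag{9}$$

The last step uses (5) and $4^{-J}=4^{-h}/m^2$.

*Step 6: conclusion.* By a union bound, (8) and (9) hold for all $f$ with probability at least $1-\delta$. This event does not involve $\alpha$ or $\zeta$. Summing (7) over $i$ gives

$$\Big(1-\frac2{m\alpha}\Big)\bar e\le\zeta+\frac{9\cdot4^{-h}}{m\alpha}+\frac{8\ell}{\alpha N}.$$

For $m\alpha\ge4$ we have $(1-\frac2{m\alpha})^{-1}\le1+\frac4{m\alpha}\le2$, and the theorem follows. ∎

### A.3 Performance bounds for the task policy

**Proof of Proposition 4.3.** (a) A segment $\tau$ can occur only if $I(\tau)$ contains a marked point. Hence $P_\psi\le DK\hat w=K\hat P$. Since $\hat P\le2P+2(\sqrt P-\sqrt{\hat P})^2$, we get $\sum_\tau(P_\psi-2KP)_+\le2K\Delta$.

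(b) The task level is an MDP whose state is the seed and the segment so far, and whose actions are the menu. The loss of $\psi$ equals the expected discounted sum of its gaps in optimal action value. The gap is zero away from junctions and at most $2\eta$ at a junction. Segment $k$ therefore contributes at most $2\eta(K-1)\gamma^{kc}$. ∎

### A.4 Lower bounds

Theorems 5.1 and 5.2 use a *corridor* of length $T$. At step $t=1,\dots,T$, the controller sees $t$ and a fresh uniform context $b_t\in\{1,\dots,B\}$. It then plays *exit* or *continue*.

The target is a random table with independent entries, where $f(t,b)=\text{exit}$ with probability $1/(T-t+1)$. Its exit time $\sigma=\min\{t:f(t,b_t)=\text{exit}\}$ is uniform on $\{1,\dots,T\}$. The controller *succeeds* if it continues before $\sigma$ and exits at $\sigma$.

**Lemma A.1.** *Suppose that the controller of a $K$-message hierarchy is determined by a seed $\Omega$ independent of the table. The first message precedes $b_1$. Messages may depend on anything except the contexts not yet drawn. Then*

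$$\Pr(\text{success})\le\frac KT+T\sqrt{\frac{2K\log|\mathcal Z|}{B}}.$$

**Proof.** Stop the run at time $\sigma$ or when the controller exits, whichever comes first. Let $E_t$ be the event that the run reaches step $t$ and the controller there requests a message or exits. At most $K$ of these events occur in any run.

Fix $t$, and introduce the following variables.

- $\Xi$ consists of $\Omega$, the contexts $b_{<t}$ and the rows of the table before $t$.
- $\mu\in\mathcal Z^K$ lists the messages received before step $t$, padded with a fixed symbol.
- $X=(X_1,X_2,\dots)$ lists the entries in rows $t,\dots,T$.
- $S$ is the set of positions $(t',b_{t'})$ with $t'\ge t$, and $Y=X_S$ lists their entries by row.

The event $E_t$ is determined by $(\Xi,\mu,S)$. The $X_i$ are independent of each other and of $\Xi$. The set $S$ is independent of $(X,\Xi,\mu)$ and contains each position with probability $1/B$. Finally, $Y$ is independent of $(\Xi,S)$. The chain rule for mutual information gives

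$$\begin{aligned}I(Y;\Xi,\mu,S)&=\mathbb E_S\sum_{i\in S}I\big(X_i;\mu\mid\Xi,(X_{i'})_{i'\in S,\,i'<i}\big)\\&\le\mathbb E_S\sum_{i\in S}I(X_i;\mu\mid\Xi,X_{<i})=\frac{I(X;\mu\mid\Xi)}B\le\frac{K\log|\mathcal Z|}B.\end{aligned}$$

The first inequality uses the independence of the entries.

By Pinsker's inequality, the joint law of $Y$ and $(\Xi,\mu,S)$ is within $\eta_0=\sqrt{K\log|\mathcal Z|/(2B)}$ of the product law in total variation. The first exit in $Y$ is at $t$ with probability $1/(T-t+1)$, and at $T$ with the same probability. Since $E_t$ implies $\sigma\ge t$,

$$\Pr(E_t,\sigma=t)\le\Pr(E_t,\sigma=T)+2\eta_0.$$

Success implies $E_\sigma$. Summing over $t$ gives $\Pr(\text{success})\le K\Pr(\sigma=T)+2T\eta_0$, as claimed. ∎

In the environments below, the start state leads to the first corridor step, and exiting leads to an absorbing state. Targets and behaviors play *continue* outside the corridor. We use that $\mathrm D_{\mathrm{TV}}(P_f,P_\psi)$ is at least the probability that the hierarchy deviates from $f$.

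**Proof of Theorem 5.1.** Use two start states, with probabilities $1-\zeta$ and $\zeta$. They lead to corridors of lengths $1/\alpha$ and $c-1$.

In a corridor of length $T$, the behavior ignores contexts and exits at step $t$ with probability $1/(T-t+1)$. Every table that exits throughout its last row then has $w=1/T$ on all its segments. So $w=\alpha$ in the first corridor, and every pair of such tables is $(\alpha,\zeta)$-common.

Draw the two tables independently. Neither the environment nor the data law depends on them. For large $B$, Lemma A.1 bounds the average success probability by

$$(1-\zeta)\min\{1,K\alpha\}+\frac{\zeta K}{c-1}+\eta.$$

This holds however the task policy is chosen for each pair of tables, so some pair satisfies the claim. ∎

**Proof of Theorem 5.2.** Let $T=2K$, and choose $B$ so that the bound of Lemma A.1 is at most $5/8$. Let $\mathcal F$ consist of all tables that exit throughout row $T$. This class does not depend on $N$.

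Add to each corridor state a fresh uniform tag $\nu_t\in\{1,\dots,M\}$, which targets ignore. Draw $f$ as above, and draw independent hidden bits $g(t,\nu)$ with mean $2\alpha$. Continuing now either *advances* along the corridor or *drops* to an absorbing state. Advancing from step $T$ also leads to an absorbing state. The behavior and the dynamics are as follows.

| State | Probability that the behavior exits | Effect of continuing |
|---|---|---|
| $f=\text{continue}$, $g=0$ | $0$ | advance |
| $f=\text{continue}$, $g=1$ | $1/2$ | drop |
| $f=\text{exit}$ | $\alpha$ | drop with probability $\alpha/(1-\alpha)$, otherwise advance |

A run of $f$ passes through states of the first kind, and leaves the corridor at a state of the second or third kind. So $w\in\{1/2,\alpha\}$, and $f$ is $(\alpha,0)$-common.

Draw in advance all tags of the $N$ training segments and of one test run. Let $G$ be the event that the $N+1$ tags at each step are distinct and that $g=0$ at all $T$ test tags. For large $M$,

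$$\Pr(G)\ge\Big(1-\frac{T(N+1)^2}M\Big)(1-2\alpha)^T\ge\tfrac23(1-2\alpha)^{2K}.$$

Given $G$, the table $f$ keeps its prior law, and the hidden bits at the training tags are independent with mean $2\alpha$. Each training step therefore results in exit, drop or advance with probabilities $(\alpha,\alpha,1-2\alpha)$, *whichever action $f$ prescribes*.

Consequently, given $G$, the table is independent of the data, the random choices of the learner and the controller, and the test tags. Take all of these as the seed $\Omega$. Given $G$, the test run is an ordinary corridor until it first deviates from $f$. By Lemma A.1, it fails with probability at least $3/8$.

The average error is thus at least $\frac38\cdot\frac23(1-2\alpha)^{2K}$, and some pair $(f,g)$ attains this value. ∎

**Proof of Theorem 5.3.** Take $c=1$, states $0,\dots,B$ and actions $0,\dots,2K$. Give each nonzero state probability $p=\min\{1/B,\,1/(2\alpha N)\}$, and give state $0$ the rest. Let $\mathcal F$ contain all maps with $f(0)=0$ and $f(s)\ne0$ for $s\ne0$. The behavior follows $f$ with probability $\alpha$ and otherwise plays $0$. So $f$ is $(\alpha,0)$-common, and $f$ determines the data law.

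Draw $f$ uniformly. At a nonzero state $s$, the action $f(s)$ is never observed with probability $(1-\alpha p)^N\ge1/2$. In that case $f(s)$ is conditionally uniform over $2K$ actions. A menu has at most $K$ actions, so it omits $f(s)$ with probability at least $1/2$. The average error is at least $Bp/4$, which is the stated bound because $B=\log|\mathcal F|/\log(2K)$. ∎

## B Connection between the JADE and OPAL bounds

Theorem 4.1 of Ajay et al. asserts that, for a $\zeta$-common policy, some distribution over $z$ gives error at most

$$\zeta+\sqrt{\tfrac12\Big(\epsilon_c+\sqrt{S_J/\delta}+\mathcal H_c\Big)}.$$

Here $S_J$ is a variance of the reconstruction loss, and $\mathcal H_c=\mathbb E_{\pi\sim\Pi,\tau\sim P_\pi}\sum_t\log\pi(a_t|s_t)$.

**A KL term is needed.** Let $c=2$, let $s_0$ be fixed, and let $s_1$ be a uniform bit. The only behavior is the policy $f$ with $f(s_0)=0$ and $f(s_1)=s_1$. Let the encoder output $z=a_1$, let the decoder play $0$ and then $z$, and let the prior be uniform.

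This triple has zero reconstruction loss, so it solves OPAL's constrained problem whenever the KL budget is at least $\log2$. We have $\zeta=\epsilon_c=S_J=\mathcal H_c=0$, yet every distribution over $z$ has error $1/2$. The latent has recorded the environment's randomness in hindsight, a failure studied by M. Yang et al. (2023).

**The corrected statement.** Let $\bar\epsilon_c$ and $\bar\epsilon_{\mathrm{KL}}$ be the population losses, and let $I(\pi;\tau)$ be the mutual information between a behavior and its segment. Then $\mathbb E_P\log w=\mathcal H_c-I(\pi;\tau)$. Taking expectations in (4) gives

$$\Delta\le\mathrm D_{\mathrm{KL}}(P\|\hat P)\le\mathcal E:=\bar\epsilon_c+\bar\epsilon_{\mathrm{KL}}+\mathcal H_c-I(\pi;\tau).$$

By Pinsker's inequality, Theorem 4.1(a) yields error at most $\zeta+\sqrt{\mathcal E/2}$ for every $\zeta$-common policy. Drawing $z$ from the prior produces the law $\hat P$, so OPAL's own fixed-length primitives satisfy this bound. For deterministic targets, Theorem 4.1(b) yields $\zeta+2\mathcal E/\alpha$ from the same networks, with $\zeta$ measured on only an $\alpha$-fraction of the data.
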